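\documentclass[10pt]{article}
\usepackage{amsmath,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\halmos}{\hfill$\Box$\par\medskip}
\newtheorem{teo}{Theorem}
\newtheorem{prop}[teo]{Proposition}

\begin{document}

\title{On $\alpha$-covariance of linear processes and fields with symmetric stable innovations: a proof by Gaussian averaging}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Paulauskas expressed the $\alpha$-covariance and the $\alpha$-correlation of a linear process with i.i.d.\ symmetric $\alpha$-stable innovations through its $\alpha$-summable filter. We obtain both formulas from one Gaussian average of the logarithm of the characteristic function. The proof does not use the uniqueness theorem for spectral measures, and it is the same for all $0<\alpha\le2$. It also applies to linear fields with such innovations and to symmetric stable integrals.
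\end{abstract}

\section{Introduction}

The covariance of a linear process with finite variance is easy to compute. Covariance depends linearly on the logarithm of the characteristic function (ch.f.), so the contributions of independent innovations add up. For a stable process with infinite variance this logarithm has no second derivative at the origin, and other measures of dependence are needed. We show that for one of them, the $\alpha$-covariance, the same computation works once differentiation is replaced by an average.

Vectors are regarded as columns, $(t,s)$ is the scalar product, and $S_2$ is the Euclidean unit circle in $\R^2$. For $0<\alpha\le2$, a random vector $Y=(Y_1,Y_2)$ is symmetric $\alpha$-stable ($S\alpha S$) if
\begin{equation}\label{stab}
-\ln E e^{i(t,Y)}=\int_{S_2}|(t,s)|^\alpha\,\Gamma(ds),\qquad t\in\R^2,
\end{equation}
for some finite symmetric measure $\Gamma$, called a spectral measure of $Y$. Put
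\begin{equation}\label{def}
\Lambda=\Lambda(Y_1,Y_2)=\int_{S_2}ss^{\top}\,\Gamma(ds),\qquad
\rho=\Lambda_{12},\qquad
\tilde\rho=\frac{\Lambda_{12}}{\sqrt{\Lambda_{11}\Lambda_{22}}},
\end{equation}
the last when the denominator is not zero. The $\alpha$-covariance $\rho$ and the $\alpha$-correlation $\tilde\rho$ are due to Paulauskas \cite{P76,P13}. In \cite{DP14} the former was renamed spectral covariance.

The basic theorem of \cite[Section 2.1]{P13} gives $\rho$ and $\tilde\rho$ for two values of a linear process. It is proved there by locating the atoms of $\Gamma$, finding their masses, and integrating. Damarackas and Paulauskas \cite[Section 2]{DP16} treat linear fields in the same way. One can also specialize the formula for the spectral measure of a pair of stable integrals, see \cite[Section 3.2]{ST} and \cite[Section 3]{P13}.

These are the proofs known to us. Their computations are short, but each needs to know that the measure found gives the same answer as any other measure satisfying (\ref{stab}). For $\alpha<2$ this is supplied by the uniqueness theorem for $\Gamma$ \cite[Sections 2.3--2.4]{ST}, the only non-elementary ingredient. That theorem comes from uniqueness in the L\'evy--Khintchine representation, or from inverting (\ref{stab}) in spherical harmonics. For $\alpha=2$ it is false, and one argues separately with the Gaussian covariance.

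Our simplification is to remove this ingredient, and with it the distinction between the two cases. We pass directly from the ch.f.\ to the matrix $\Lambda$, using only Fubini's theorem and the independence of orthogonal components of a standard Gaussian vector.

Neither the formulas nor the averaging device is new. The device is the second-order form of Stein's identity \cite{Stein}, which Li \cite{Li} used to find the directions on which a regression function depends. In the theory of stable laws the closest idea is the recovery of $\Gamma$ from the logarithm of the ch.f.\ by spherical harmonics, due to Pivato and Seco \cite{PS}; see also \cite{Chi}. Our average amounts to keeping only the harmonics of degrees zero and two, and for these no harmonic analysis is needed. We have not seen it applied to $\alpha$-covariance.

Section 2 contains the proof for linear processes and its version for fields. Section 3 treats stochastic integrals, and Section 4 comments on the scope of the method.

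\section{Linear processes and fields}

\subsection{Linear processes}

Fix $0<\alpha\le2$, and let $\varepsilon_j$, $j\in\Z$, be i.i.d.\ with ch.f.\ $\exp(-|t|^\alpha)$. For a real filter $(c_j)$ consider
\begin{equation}\label{lin}
X_k=\sum_{j=0}^\infty c_j\varepsilon_{k-j},\qquad A:=\sum_{j=0}^\infty|c_j|^\alpha<\infty .
\end{equation}
As is well known, each pair $(X_0,X_n)$ is $S\alpha S$. We write $\rho_n$ and $\tilde\rho_n$ for its $\alpha$-covariance and $\alpha$-correlation. By stationarity it is enough to take $n\ge0$. Set $c_j=0$ for $j<0$ and, in the notation of \cite{P13}, let $a_{n,j}$ be the vector with coordinates $c_j$, $c_{j+n}$, and
$$
A_{1,n}=\sum_{j=0}^\infty c_j^2\|a_{n,j}\|^{\alpha-2},\qquad
A_{2,n}=\sum_{j=0}^\infty c_{j+n}^2\|a_{n,j}\|^{\alpha-2},\qquad
A_{n-1}=\sum_{j=0}^{n-1}|c_j|^\alpha .
$$
Empty sums and terms with $a_{n,j}=0$ are zero. Likewise, we put
$$
Q(v)=\|v\|^{\alpha-2}vv^{\top}\quad(v\ne0),\qquad Q(0)=0 .
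$$

\begin{teo}[Paulauskas \cite{P13}]\label{main}
Let $0<\alpha\le2$ and $n\ge0$. For the process (\ref{lin}), every spectral measure of $(X_0,X_n)$ gives
$$
\rho_n=\sum_{j=0}^\infty c_jc_{j+n}\|a_{n,j}\|^{\alpha-2},
$$
and, unless the filter is identically zero,
$$
\tilde\rho_n=\frac{\rho_n}{\sqrt{A_{1,n}(A_{2,n}+A_{n-1})}} .
$$
\end{teo}

{\it Proof of Theorem \ref{main}.} Let $G$ be a standard Gaussian vector in $\R^2$ and $I$ the identity matrix. There is a constant $\kappa=\kappa(\alpha)>0$ such that
\begin{equation}\label{key}
E\big[\,|(G,v)|^\alpha\,(GG^{\top}-I)\big]=\kappa\,Q(v)\qquad\mbox{for all } v .
\end{equation}
Indeed, by homogeneity we may take $\|v\|=1$. Then $g=(G,v)$ is standard normal, and $G-gv$ is independent of $g$, with mean zero and covariance $I-vv^{\top}$. Hence $E[GG^{\top}-I\mid g]=(g^2-1)vv^{\top}$. This gives (\ref{key}) with
$$
\kappa=E\big[|g|^\alpha(g^2-1)\big]=E\big[(|g|^\alpha-1)(g^2-1)\big],
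$$
which is positive because the last two factors have the same sign.

Now $(X_0,X_n)=\sum_{j\in\Z}a_{n,j}\varepsilon_{-j}$. By independence, (\ref{stab}) therefore reads
\begin{equation}\label{chf}
\int_{S_2}|(t,s)|^\alpha\,\Gamma(ds)=\sum_{j\in\Z}|(t,a_{n,j})|^\alpha .
\end{equation}
Put $t=G$, multiply by $\kappa^{-1}(GG^{\top}-I)$ and take expectations. By (\ref{key}),
\begin{equation}\label{mat}
\Lambda(X_0,X_n)=\sum_{j\in\Z}Q(a_{n,j}).
\end{equation}
Fubini's theorem applies because $|(G,v)|\le\|G\|\,\|v\|$, all moments of $G$ are finite, $\Gamma$ is finite, and $\sum_j\|a_{n,j}\|^\alpha\le2A$.

The terms of (\ref{mat}) with $j<0$ equal ${\rm diag}(0,|c_{j+n}|^\alpha)$. So the off-diagonal entry is the stated series for $\rho_n$, and the diagonal entries are $A_{1,n}$ and $A_{2,n}+A_{n-1}$. Both are positive if some $c_j\ne0$.
\halmos

For comparison, the measure used in \cite{P13} places the mass $\frac12\|a_{n,j}\|^\alpha$ at each of the points $\pm a_{n,j}/\|a_{n,j}\|$ with $a_{n,j}\ne0$. It plainly satisfies (\ref{chf}), which verifies that the pair is $S\alpha S$. The harder fact, that for $\alpha<2$ no other symmetric measure satisfies (\ref{chf}), has been replaced by the inequality $\kappa>0$.

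\subsection{Linear fields}

The order of the indices played no part in (\ref{mat}), so fields need no new argument. Let $r\ge1$, let $\varepsilon_{\bf j}$, ${\bf j}\in\Z^r$, be i.i.d.\ with ch.f.\ $\exp(-|t|^\alpha)$, and consider, with real coefficients,
\begin{equation}\label{field}
X_{\bf k}=\sum_{{\bf j}\in\Z^r}c_{\bf j}\varepsilon_{{\bf k}-{\bf j}},\qquad
\sum_{{\bf j}\in\Z^r}|c_{\bf j}|^\alpha<\infty .
\end{equation}
The series converges unconditionally in probability, since its sum over a finite set $F$ has ch.f.\ $\exp(-|t|^\alpha\sum_F|c_{\bf j}|^\alpha)$.

\begin{teo}\label{fields}
For the field (\ref{field}) with $0<\alpha\le2$, and for every ${\bf k}\in\Z^r$,
$$
\Lambda(X_{\bf 0},X_{\bf k})=\sum_{{\bf j}\in\Z^r}Q(c_{\bf j},c_{{\bf j}+{\bf k}}).
$$
\end{teo}

{\it Proof of Theorem \ref{fields}.} The coefficient of $\varepsilon_{-{\bf j}}$ in $(X_{\bf 0},X_{\bf k})$ is the vector $(c_{\bf j},c_{{\bf j}+{\bf k}})$. Thus (\ref{chf}), and hence (\ref{mat}), holds with these vectors in place of $a_{n,j}$.
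\halmos

To recover the formulas of \cite[Section 2.2]{P13}, take $r=2$, a filter that vanishes outside the quadrant $i,j\ge0$, and $n,m>0$. For the lag $(n,-m)$, first replace $j$ by $j+m$ in the sum. For both lags, each vector indexed outside the quadrant has a zero coordinate and contributes only to the diagonal. Therefore
\begin{align*}
\Lambda(X_{0,0},X_{n,m})&=\sum_{i,j\ge0}Q(c_{i,j},c_{i+n,j+m})
+{\rm diag}\Big(0,\sum_{i<n\ {\rm or}\ j<m}|c_{i,j}|^\alpha\Big),\\
\Lambda(X_{0,0},X_{n,-m})&=\sum_{i,j\ge0}Q(c_{i,j+m},c_{i+n,j})
+{\rm diag}\Big(\sum_{i\ge0,\ j<m}|c_{i,j}|^\alpha,\sum_{i<n,\ j\ge0}|c_{i,j}|^\alpha\Big).
\end{align*}
Substitution into (\ref{def}) gives the four formulas stated there, once two misprints in the notation of \cite{P13} are corrected. The set $J_2$ should be $\{0\le i<n,\ j\ge0\}$, and the first factor in the sum $B^{(4)}_{n,m}$ should be $c_{i+n,j}^2$.

\section{$\alpha$-covariance for stochastic integrals}

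Let $M$ be an $S\alpha S$ random measure with a $\sigma$-finite control measure $\mu$. Let $f=(f_1,f_2)$ with real $f_1,f_2\in L^\alpha(\mu)$, and put $Y_i=\int f_i\,dM$. By the construction of the integral \cite[Chapter 3]{ST}, $Y=(Y_1,Y_2)$ is $S\alpha S$ and
\begin{equation}\label{int}
-\ln Ee^{i(t,Y)}=\int|(t,f(x))|^\alpha\,\mu(dx).
\end{equation}
The formulas of \cite[Section 3]{P13} for $\rho$ and $\tilde\rho$ now follow without transporting $\mu$ to the circle.

\begin{prop}\label{integrals}
For such $Y$ and $0<\alpha\le2$, we have $\Lambda(Y_1,Y_2)=\int Q(f(x))\,\mu(dx)$.
\end{prop}

{\it Proof of Proposition \ref{integrals}.} Equate the right-hand sides of (\ref{stab}) and (\ref{int}), and average by means of (\ref{key}) as before. Fubini's theorem applies because $\int\|f\|^\alpha d\mu<\infty$.
\halmos

\section{Extensions and limitations}

1) The proof of (\ref{key}) is valid in $\R^d$ as written. The ch.f.\ $\varphi$ of an $\alpha$-stable vector in $\R^d$ with spectral measure $\Gamma$, symmetric or not, satisfies $-\ln|\varphi(t)|=\int|(t,s)|^\alpha\,\Gamma(ds)$, see \cite[Section 2.3]{ST}. Consequently
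$$
\int ss^{\top}\,\Gamma(ds)=\frac1\kappa\,E\big[(I-GG^{\top})\ln|\varphi(G)|\,\big].
$$
Thus, for each fixed $0<\alpha\le2$, the $\alpha$-covariance matrix of an $\alpha$-stable vector is determined by $|\varphi|$ and is additive over independent $\alpha$-stable summands.

\medskip

2) The average recovers only the second moments of $\Gamma$, which is all that Theorem \ref{main} requires. It does not replace the uniqueness theorem for non-quadratic functionals of $\Gamma$. An example is the $\alpha$-spectral covariance $\int|s_1s_2|^{\alpha/2}\,{\rm sign}(s_1s_2)\,\Gamma(ds)$ with $\alpha<2$, computed for moving averages in \cite[Lemma 3.3]{MORS}.

\end{document}
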